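# The Size of Dictionaries for Subspace-Sparse Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ subspaces of dimension at most $d$, we ask how many unit-norm atoms must be placed in them so that Orthogonal Matching Pursuit (OMP), for every signal in any one subspace, selects only atoms of that subspace. Such a dictionary also makes Basis Pursuit (BP) subspace-sparse. The recovery conditions of You and Vidal give a bound that diverges as the subspaces approach each other. We show that the worst-case answer is $n^{2^{\Theta(d)}}$ for every $n\ge3$. The upper bound is a construction whose size depends neither on the angles nor on the ambient dimension, and it allows arbitrary intersections. The principal and dual recovery conditions cannot certify any bound of this kind. The lower bound holds even for independent subspaces, for which BP needs only $nd$ atoms. In particular, $2d$ atoms suffice for two subspaces, whereas three can require doubly exponentially many.

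## I. Introduction

Sparse representation based classification [4] expresses a signal as a combination of labeled atoms and reads its label from the atoms that are used. When each class is a subspace, the label is correct if the representation is *subspace-sparse*, that is, if it uses only atoms from the subspace containing the signal.

You and Vidal [1] gave two conditions under which BP and OMP have this property for *every* signal of a subspace: the principal recovery condition (PRC) and the dual recovery condition (DRC). If all angles between the subspaces are at least $\theta>0$, both conditions can be met by placing a net of $O_d(\theta^{-(d-1)})$ atoms in each subspace. This number is unbounded as $\theta\to0$, and the argument gives nothing for subspaces that intersect. We determine how far this guarantee can be improved by choosing the atoms well.

### A. Problem formulation

Let $S_1,\dots,S_n$ be nonzero subspaces of $\mathbb R^D$. A *dictionary* for them is a finite set $\mathcal A\subset\bigcup_iS_i$ of unit vectors such that $\mathcal A_i:=\mathcal A\cap S_i$ spans $S_i$ for each $i$. An atom in an intersection belongs to every subspace containing it.

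**Definition 1.** The dictionary is *selective* if, for every $i$, every $b\in S_i\setminus\{0\}$ and every $a\in\mathcal A\setminus\mathcal A_i$,
$$|\langle a,b\rangle|<\max_{a'\in\mathcal A_i}|\langle a',b\rangle|.\tag{1}$$

This is the equivalent condition for OMP in [1, Theorem 6], imposed on all classes. It holds exactly when OMP never selects an atom of a wrong subspace, however ties are broken. It follows from the PRC and from the DRC [1, Lemma 4 and Theorems 7, 8].

Let $N(n,d)$ be the least $N$ such that any $n$ subspaces of dimension at most $d$, in any Euclidean space, have a selective dictionary of at most $N$ atoms. It is not evident that $N(n,d)$ is finite.

### B. Results and contributions

Theorems 1 and 2 show that, for all $n\ge3$ and $d\ge6$,
$$\tfrac12\,n^{2^{\lfloor d/3\rfloor-2}}\ \le\ N(n,d)\ \le\ (1000\,n^2d)^{8d\cdot60^d}.\tag{2}$$
Thus $N(n,d)=n^{2^{\Theta(d)}}$.

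The upper bound removes the angles from the problem. For fixed $d$, polynomially many atoms make BP and OMP correct on all signals of all subspaces, however close the subspaces are and however they intersect.

The lower bound shows that the doubly exponential dependence on $d$ cannot be avoided. For example, there are three independent $24$-dimensional subspaces of $\mathbb R^{72}$ for which every selective dictionary has at least $2^{127}$ atoms. BP is subspace-sparse on the same subspaces with $72$ atoms.

Theorem 3 shows that the upper bound is out of reach of the conditions in [1]. On an explicit family with angles of order $\phi$, both the DRC and uniform random sampling need order $\phi^{-(d-1)}$ atoms.

## II. Background

We write $P_S$ for the orthogonal projection onto $S$ and $Q_S=I-P_S$. An *$\epsilon$-net* of a set is a subset within Euclidean distance $\epsilon$ of each of its points. The unit sphere of a space of dimension at most $d$ has an $\epsilon$-net of at most $(1+2/\epsilon)^d$ points.

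### A. Algorithms

OMP repeatedly selects an atom with the largest absolute inner product with the residual. The residual is the component of $b$ orthogonal to the atoms selected so far. BP returns a representation of $b$ whose coefficients have least $\ell_1$ norm.

Put $\mathcal K=\operatorname{conv}(\pm\mathcal A)$ and $\mathcal K_i=\operatorname{conv}(\pm\mathcal A_i)$. The following facts are essentially in [1], [2].

**Lemma 1.** *If $\mathcal A$ is selective, then $P_{S_i}\mathcal K=\mathcal K_i$. For each $b\in S_i$, OMP selects only atoms of $\mathcal A_i$, and every BP solution is supported on $\mathcal A_i$.*

*Proof.* Compare support functions on the unit sphere of $S_i$. By (1) and compactness, there is $t<1$ with $P_{S_i}a\in t\mathcal K_i$ for all $a\in\mathcal A\setminus\mathcal A_i$. This gives the first claim.

The OMP residual stays in $S_i$ by induction, so (1) applies at every step. If a representation of $b$ uses an atom outside $S_i$, apply $P_{S_i}$ and expand the projected atoms in $\mathcal A_i$. This strictly reduces the $\ell_1$ norm. ∎

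### B. Two subspaces

**Lemma 2.** $N(2,d)=2d$.

*Proof.* Take orthonormal bases of principal vectors $u_j\in S_1$ and $v_j\in S_2$. If $v_j\notin S_1$, then $P_{S_1}v_j$ is zero or equals $\sigma_ju_j$ with $0<\sigma_j<1$. The same holds with the subspaces exchanged, so the union of the bases is selective. Two independent $d$-dimensional subspaces need $2d$ atoms. ∎

## III. Dictionary Size: Upper Bound

### A. Main result

**Theorem 1.** *Any $n$ subspaces of dimension at most $d$ have a selective dictionary of at most $(1000n^2d)^{8d\cdot60^d}$ atoms.*

### B. Geometric interpretation

The following informal picture guides the proof. Where two subspaces are extremely close, a small dictionary cannot sample them more finely than the gap between them. Their atoms must instead face each other across the gap.

We start from a coarse net and replace each net point by a cluster that cuts across the nearby subspaces. The cluster has one *anchor* on each nearby subspace, and spherical shells around the anchors. Shells are placed only at radii comparable to the distance to some other feature, so their number does not depend on the range of scales. Each shell point is then replaced by a smaller cluster.

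A cluster is useful only while the relative positions of the nearby subspaces stay nearly constant. We therefore add lower-dimensional subspaces that mark where these positions change, and treat them first. Each of the $d$ rounds raises the number of subspaces to a fixed power.

### C. Roadmap of proof

Replacing the ambient space by $\sum_iS_i$, we assume $D\le nd$. Set
$$M_0=1000n^2d,\qquad M_k=M_{k-1}^{60}.$$

*1) Auxiliary subspaces.* Let $\mathcal L_0=\{S_1,\dots,S_n\}$, and let $\mathcal G_0$ be the union of orthonormal bases of the spaces $S_i^\perp$. For $1\le k\le d$, a *test vector of level $k$* is a vector
$$f=M_{k-1}^{55}\,g-jg',\qquad g,g'\in\mathcal G_{k-1},\quad j\in\mathbb Z,\quad |j|\le M_{k-1}^{55}.$$
For every $Z\in\mathcal L_{k-1}$ and every such $f$ with $P_Zf\ne0$, put $Z\cap f^\perp$ in $\mathcal L_k$ and put $f_Z:=P_Zf/\|P_Zf\|$ in $\mathcal G_k$. Also include $\mathcal G_{k-1}$ in $\mathcal G_k$.

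There are at most $3M_{k-1}^{58}$ pairs $(Z,f)$. By induction, $\mathcal L_k$ and $\mathcal G_k$ each have at most $M_k$ members. Every $Z\in\mathcal L_k$ has dimension at most $d-k$, and $\mathcal G_k$ contains an orthonormal basis of $Z^\perp$.

*2) Measuring displacements.* The *weight* of a linear combination is the $\ell_1$ norm of its coefficients. Let $\mathcal G$ be a finite set of vectors of norm at most one. Define $\rho_{\mathcal G}(x,y)\in[0,\infty]$ as the least $r$ such that $y-x$ is a combination, of weight at most $r$, of vectors $g\in\mathcal G$ with $|\langle g,x\rangle|\le r$.

Since $|\langle g,x-y\rangle|\le\|x-y\|$, the function $\rho=\rho_{\mathcal G}$ satisfies
$$\|x-y\|\le\rho(x,y),\qquad \rho(x,z)\le\rho(x,y)+\rho(y,z),\qquad\rho(y,x)\le2\rho(x,y).\tag{3}$$

*3) Clusters.*

**Definition 2.** A *seed of level $k$* is a triple $(p,h,e)$, consisting of a unit vector $p$, a number $h>0$ and a vector $e$, such that
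$$\langle e,p\rangle=h,\qquad\|e\|\le M_k^{-5},\qquad\operatorname{dist}(p,Z)\ge M_k^5h\quad\text{for all }Z\in\mathcal L_k.$$
A pair of vectors $(a,b)$ is *localized* for this seed if the following hold.

- **(L1)** $\langle g,a\rangle\langle g,b\rangle>0$ for every $g\in\mathcal G_k$ with $|\langle g,a\rangle|\ge2h$.
- **(L2)** There are $\lambda>0$ and a vector $c$ with $\|c-a\|\le h$ such that $|\langle g,\lambda b-c\rangle|\le h/M_k^2$ for every $g\in\mathcal G_k\cup\{e\}$ with $|\langle g,a\rangle|\le M_kh$.

**Proposition 1.** *For every seed $(p,h,e)$ of level $k$, $0\le k\le d$, there is a set $X$ of at most $M_k^d$ unit vectors with these properties.*

*(i) $\rho_{\mathcal G_k\cup\{e\}}(p,a)\le M_kh$ for all $a\in X$.*

*(ii) Some $a\in X$ satisfies $\|a-p\|\le h/100$.*

*(iii) If $b\in S_i\setminus\{0\}$, the vector $a$ maximizes $\langle\cdot,b\rangle$ over $X$, and $(a,b)$ is localized, then $a\in S_i$.*

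The proof is in the appendix.

*4) Proof of Theorem 1.* Let $h=M_d^{-5}$ and take an $(h/2)$-net of the unit sphere of each $S_i$. The only possible member of $\mathcal L_d$ is $\{0\}$, so $(p,h,hp)$ is a seed of level $d$ for every net point $p$. Let $Y$ be the union of the sets given by Proposition 1. Then
$$|Y|\le n(5M_d^5)^dM_d^d\le M_d^{8d}=M_0^{8d\cdot60^d}.$$

Let $b\in S_i$ be a unit vector, and let $a$ maximize $\langle\cdot,b\rangle$ over $Y$. Then $a$ is a nearest point of $Y$ to $b$, so (ii) gives $\|a-b\|\le h$. In particular, $\langle a,b\rangle>0$. The pair $(a,b)$ is localized for the seed that produced $a$, with $\lambda=1$ and $c=b$. Hence $a\in S_i$ by (iii).

Applying this to $b$ and $-b$ shows that $Y\cap S_i$ spans $S_i$ and that (1) holds for $\mathcal A=Y\cap\bigcup_iS_i$. ∎

## IV. Dictionary Size: Lower Bound

### A. Main result

Subspaces are *independent* if their sum is direct.

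**Theorem 2.** *Let $n\ge3$, $k\ge2$, $d=3k$ and $B=2\lfloor(n-1)/2\rfloor$. There is a nonempty open set of $n$-tuples of independent $d$-dimensional subspaces of $\mathbb R^{nd}$ for which every selective dictionary has at least*
$$\tfrac12B^{2^{k-1}}$$
*atoms in one of the subspaces. This remains true if the atoms may have arbitrary nonzero norms.*

Since $B\ge\sqrt n$, this gives the lower bound in (2). For independent subspaces, the union of one basis from each is linearly independent, so BP needs only $nd$ atoms.

The theorem concerns the atoms that OMP *selects*, as in the proof of [1, Theorem 6] and in [7]. If OMP is instead run to zero residual on independent subspaces, wrongly selected atoms end with zero coefficients [8]. The theorem does not apply to that weaker notion of success.

### B. Invariant polytopes

We replace selectivity by a weaker property that survives limits.

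**Definition 3.** Let $N\ge1$. A finite family $\mathcal F$ of subspaces is *$N$-tame* if there is a compact convex set $\mathcal K=-\mathcal K$ such that:

- for every $S\in\mathcal F$, the set $P_S\mathcal K$ is contained in $\mathcal K$ and is the convex hull of at most $N$ pairs $\pm v$;
- the sets $P_S\mathcal K$ are not all $\{0\}$.

A family in $\mathbb R^q$ is *linearly $N$-tame* if its image under every invertible linear map of $\mathbb R^q$ is $N$-tame.

We may replace $\mathcal K$ by $\operatorname{conv}\bigcup_SP_S\mathcal K$, so tameness does not depend on the ambient space. By Lemma 1, a selective dictionary with at most $N$ atoms in each subspace makes the family $N$-tame. This implication does not use the norms of the atoms.

**Lemma 3.** *The following operations preserve $N$-tameness:*

*(a) taking a limit of families of fixed size, with each member converging in its Grassmannian;*

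*(b) adding the intersection of two members;*

*(c) deleting members without changing the span of the family.*

*Linear $N$-tameness is preserved by (b), by (c), and by*

*(d) applying a linear surjection $\pi:\mathbb R^q\to\mathbb R^{q'}$ that is injective on every member.*

*Proof.* (a) The polytopes $\mathcal K_S=P_S\mathcal K$ satisfy $P_S\mathcal K_{S'}\subseteq\mathcal K_S$. Scale them together so that their largest circumradius is one, and pass to a subsequence along which their generating points converge. The inclusions and the normalization persist. The convex hull of the limiting polytopes is the required set.

(b) Let $R=S\cap S'$. The operators $(P_SP_{S'}P_S)^j$ converge to $P_R$, so $P_R\mathcal K\subseteq\mathcal K$. Also $P_R\mathcal K=P_R(P_S\mathcal K)$ is generated by at most $N$ pairs.

(c) The second requirement of Definition 3 says only that $\mathcal K$ is not orthogonal to the span.

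Operations (b) and (c) commute with invertible maps, so they preserve linear tameness.

(d) Regard $\mathbb R^{q'}$ as a subspace of $\mathbb R^q$, and let $T$ be an invertible map of $\mathbb R^{q'}$. Choose invertible maps $T_j$ of $\mathbb R^q$ converging to $T\pi$. Injectivity on a member $S$ gives $T_jS\to T\pi S$, and (a) applies. ∎

### C. From subspaces to flags

A *complete flag* in $\mathbb R^d$ is a chain $\{0\}=F_0\subset F_1\subset\dots\subset F_d$ with $\dim F_j=j$.

**Lemma 4.** *Suppose that every $n$ independent $d$-dimensional subspaces of $\mathbb R^{nd}$ form an $N$-tame family. Then the members of any $n-1$ complete flags in $\mathbb R^d$ form a linearly $N$-tame family.*

*Proof.* Split $\mathbb R^{nd}$ into blocks of size $d$ numbered $0,\dots,n-1$, and identify block $0$ with $V=\mathbb R^d$. For a $d\times d$ matrix $A_i$, let $V_i$ consist of the vectors with some $x$ in block $0$, with $A_ix$ in block $i$, and with zeros elsewhere. Then $V\cap V_i=\ker A_i$. The subspaces $V,V_1,\dots,V_{n-1}$ are independent when all $A_i$ are invertible.

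Fix flags $(F^i_j)_j$ for $1\le i<n$. We claim that, whenever $F_j^i\subseteq\ker A_i$ for all $i$, the family
$$\{V,V_1,\dots,V_{n-1}\}\cup\{F_l^i:\ 1\le i<n,\ l\le j\}$$
is $N$-tame. For $j=0$, this follows from the hypothesis and Lemma 3(a).

Assume the claim for $j-1$. If $\ker A_i=F_j^i$ for all $i$, then Lemma 3(b) adds the subspaces $F^i_j$. Such matrices are dense among those whose kernels contain $F^i_j$, so Lemma 3(a) gives the claim for $j$.

At $j=d$, every $V_i$ equals $V$, and the family consists of the flags. Invertible maps send flags to flags, so it is linearly $N$-tame. ∎

### D. Repeated squaring

In $\mathbb R^{k+1}$, with coordinates $x_0,\dots,x_k$, let $\Gamma(k,B)$ be the family of hyperplanes
$$H_{i,\alpha}=\{x:x_i=\alpha x_0\},\qquad1\le i\le k,\quad\alpha\in\{0,\dots,B-1\}.$$

**Lemma 5.** *Let $k,B\ge2$. If $\Gamma(k,B)$ is linearly $N$-tame, then so are $\Gamma(k-1,B^2)\cup\{\mathbb R^k\}$ and $\Gamma(k-1,B^2)$.*

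*Proof.* Add all intersections $H_{i,\alpha}\cap H_{i+1,\beta}$. Delete all the hyperplanes except $H_{1,0}$. The remaining family still spans, because $H_{1,1}\cap H_{2,0}\not\subseteq H_{1,0}$. Now apply
$$\pi(x)=(x_0,\ x_1+Bx_2,\ \dots,\ x_{k-1}+Bx_k).$$
A nonzero vector in $\ker\pi$ has $x_0=0$ and all other coordinates nonzero. Thus $\pi$ is injective on every $H_{i,\alpha}$.

Counting dimensions, $\pi$ maps $H_{1,0}$ onto $\mathbb R^k$, and it maps $H_{i,\alpha}\cap H_{i+1,\beta}$ onto the hyperplane $H_{i,\alpha+B\beta}$ of $\mathbb R^k$. Lemma 3 gives both conclusions. ∎

**Lemma 6.** *If $\mathbb R^2$ together with $L$ distinct lines through the origin is $N$-tame, then $L\le2N$.*

*Proof.* We may take $\mathcal K\subset\mathbb R^2$. It is nonzero and is generated by at most $N$ pairs. If $\mathcal K$ is a segment, only its own line and the perpendicular line satisfy $P_\ell\mathcal K\subseteq\mathcal K$.

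Otherwise, let $z$ be a boundary point of $\mathcal K$ on one of the lines. Invariance gives $\langle z,y\rangle\le\|z\|^2$ for all $y\in\mathcal K$. Hence $z$ is a vertex or the foot of the perpendicular from the origin to an edge. There are at most $4N$ such points, and each line contains two. ∎

### E. Proof of Theorem 2

Suppose the hypothesis of Lemma 4 holds for some $N$. Let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$, and put $v_\alpha=e_0+\alpha(e_1+\dots+e_k)$. Then
$$e_{i+1},\dots,e_k,\ v_\alpha,\ e_1,\dots,e_{i-1}\tag{4}$$
is a basis of $H_{i,\alpha}$.

Fix a surjection $\pi:\mathbb R^d\to\mathbb R^{k+1}$. For each even $\alpha<B$, consider the list of $3k$ vectors
$$e_2,\dots,e_k,\ v_\alpha,\ e_1,\dots,e_k,\ v_{\alpha+1},\ e_1,\dots,e_{k-1}.$$
This list spans $\mathbb R^{k+1}$, so it is the image under $\pi$ of an ordered basis of $\mathbb R^d$. The initial and final segments of that basis define two complete flags. Altogether we obtain $B\le n-1$ flags, which are linearly $N$-tame by Lemma 4.

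Intersections of initial and final segments give the span of every run of consecutive basis vectors. Keep only the runs that map to the lists (4). Since $k\ge2$, these runs cover each basis, so they span $\mathbb R^d$. The map $\pi$ is injective on the span of each run. By Lemma 3, $\Gamma(k,B)$ is linearly $N$-tame.

Applying Lemma 5 a total of $k-1$ times, and then Lemma 6, gives $B^{2^{k-1}}\le2N$. Consequently, for $N=\frac12B^{2^{k-1}}-1$, some independent family is not $N$-tame. Such families form an open set by Lemma 3(a), and none of them has a selective dictionary with at most $N$ atoms in each subspace. ∎

## V. Applications

### A. Sparse classification

The classification theorem [1, Theorem 13] assumes the DRC for each class, in a setting where the subspaces meet only at the origin. Theorem 1 shows that any training set can be repaired by adding atoms, with no assumption on the subspaces.

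**Corollary 1.** *Any $J$ unit vectors in a union of $n$ subspaces of dimension at most $d$ are contained in a selective dictionary of $(n+J)^{2^{O(d)}}$ atoms. For a signal in the union, every atom used by BP or selected by OMP then lies in all the subspaces containing that signal.*

*Proof.* Apply Theorem 1 to the subspaces together with the $J$ lines through the given vectors. Each line contains an atom, and signs do not affect (1). The last statement follows from Lemma 1. ∎

### B. Limits of the dual condition and of random sampling

Let $\mathcal A_0$ be the atoms in a subspace $S_0$. The *covering radius* $\gamma_0$ is the largest angle between a nonzero vector of $S_0$ and the set $\pm\mathcal A_0$. The *dual points* are the vertices of
$$\mathcal K_0^o=\{v\in S_0:|\langle v,a\rangle|\le1\text{ for all }a\in\mathcal A_0\}.$$
The DRC requires every atom outside $S_0$ to make an angle greater than $\gamma_0$ with every dual point. The PRC implies the DRC.

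**Theorem 3.** *Let $d\ge2$ and $0<\phi<\pi/2$. In $\mathbb R^{d+1}$, take $S_0=\operatorname{span}(e_1,\dots,e_d)$ and the $2d-2$ lines spanned by*
$$u_j^\pm=\cos\phi\;e_d\pm\sin\phi\;\frac{e_j+e_{d+1}}{\sqrt2},\qquad1\le j<d.$$
*There is a constant $c_d>0$ with the following properties.*

*(a) Every dictionary satisfying the DRC for $S_0$ has at least $c_d\phi^{-(d-1)}$ atoms.*

*(b) If $\mathcal A_0$ consists of $s_0$ uniform random unit vectors, then BP is subspace-sparse on all of $S_0$ with probability at most $s_0\phi^{d-1}/c_d$.*

By Theorem 1, the same subspaces have a selective dictionary whose size is bounded independently of $\phi$.

*Proof.* Every dictionary contains each $u_j^\pm$ up to sign. Since $e_d\in\mathcal K_0^o$, some dual point $v$ satisfies $\langle v,e_d\rangle\ge1$. By [1, Lemma 1], $\|v\|\le1/\cos\gamma_0$. The angle $\psi$ between $v$ and $e_d$ is therefore at most $\gamma_0$.

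For a suitable index and sign,
$$\langle u_j^\pm,v/\|v\|\rangle\ge F(\psi):=\cos\phi\cos\psi+\frac{\sin\phi\sin\psi}{\sqrt{2d}}.$$
The dual points are symmetric, so the DRC gives $F(\psi)<\cos\gamma_0$. The function $F$ is concave on $[0,\gamma_0]$. Hence $F(0)<\cos\gamma_0$ or $F(\gamma_0)<\cos\gamma_0$.

The first inequality gives $\gamma_0<\phi$, and the second gives $\tan\gamma_0<\sqrt{2d}\tan(\phi/2)$. In both cases $\gamma_0\le\sqrt{2d}\,\phi$. A spherical cap of radius $\gamma$ has relative measure $O_d(\gamma^{d-1})$, which proves (a).

For (b), the signal $\cos\phi\,e_d=(u_1^++u_1^-)/2$ has a representation of $\ell_1$ norm one using no atom of $S_0$. Success of BP therefore requires some $a\in\mathcal A_0$ with $|\langle a,e_d\rangle|>\cos\phi$. The cap estimate and a union bound finish the proof. ∎

## VI. Related Works and Future Directions

### A. Related works and comparison

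Conditions for subspace-sparse recovery were developed for clustering in [5]–[8], and for all signals of a subspace in [1]. Robinson, Vidal and You [2] call (1) the universal residual condition and prove that it is equivalent to their universal dual condition. Kaba et al. [3] characterize recovery by BP through a nullspace property. These works analyze a given or random dictionary. To our knowledge, neither the finiteness of $N(n,d)$ nor a doubly exponential lower bound was known. Theorem 2 limits every sufficient condition that implies (1).

Condition (1) is a spherical relative of the Gabriel condition in mesh generation. Bishop [9] obtained conforming Gabriel triangulations of size $O(n^{2.5})$ for planar straight-line graphs with $n$ vertices, independently of the angles. Surrounding lower-dimensional features by protective spheres is standard in three-dimensional meshing [10], [11], where the resulting size depends on the geometry. Our shells, and the transfer of points across thin gaps, draw on these ideas.

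Kirchheim, Kopecká and Müller [12], [13] proved estimates for products of orthogonal projections with constants independent of the angles. Their work suggested that an angle-free construction could exist, although it does not produce a finite dictionary.

Two ideas in the lower bound also have precedents. Kopecká and Müller [14], following Paszkiewicz, use a few nearly coincident subspaces to simulate a long chain of projections. Lemma 4 is a limiting form of that device. The squaring in Lemma 5 is the phenomenon behind doubly exponential bounds for quantifier elimination [15]. Lemma 3 is what makes it constrain dictionaries.

### B. Future directions

The bases $2^{1/3}$ and $60$ in the exponents of (2) are far apart, and we have not optimized them. For BP alone, Theorem 1 gives an upper bound, but Theorem 2 gives no lower bound. Our construction also requires exact knowledge of the subspaces and makes no claim about noise.

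## VII. Conclusion

Every finite union of subspaces admits a dictionary on which BP and OMP are subspace-sparse for all signals, with size bounded in terms of $n$ and $d$ alone. Small angles and intersections therefore do not force unbounded size, although small angles can force it for the PRC and the DRC. If OMP must always select from the correct subspace, the worst-case size is $2d$ for two subspaces and $n^{2^{\Theta(d)}}$ for three or more.

## Appendix: Proof of Proposition 1

Write $g(x)=\langle g,x\rangle$. For $Z\in\mathcal L_k$, "the basis of $Z^\perp$" means an orthonormal basis contained in $\mathcal G_k$. We use two elementary facts throughout.

- Every $w\in Z^\perp$ is a combination of this basis of weight at most $\sqrt D\|w\|$.
- The largest value of $|g(x)|$ over this basis lies between $\operatorname{dist}(x,Z)/\sqrt D$ and $\operatorname{dist}(x,Z)$.

We argue by induction on $k$. For $k=0$, take $X=\{p\}$. For each $i$, some $g$ in the basis of $S_i^\perp$ has $|g(p)|\ge2h$. Thus (L1) fails for every $b\in S_i$, and (iii) is vacuous.

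Now let $k\ge1$, and put
$$m=M_{k-1},\quad M=M_k=m^{60},\quad\delta=m^{-7},\quad\mathcal G=\mathcal G_{k-1}\cup\{e\},\quad\rho=\rho_{\mathcal G}.$$
Note that $m\ge1000D$. We call the members of $\mathcal L_{k-1}$ *flats*.

If every flat is at distance at least $m^5h$ from $p$, then $(p,h,e)$ is also a seed of level $k-1$. Localization at level $k$ implies localization at level $k-1$, so the inductive hypothesis supplies $X$. From now on, assume that a nearest flat $Z_1$ is at distance $\sigma<m^5h$ from $p$.

### A. Nearby flats are almost parallel

Let $Z$ be a flat with $\operatorname{dist}(p,Z)\le Mh$, and let $f$ be a test vector of level $k$ with $P_Zf\ne0$. Since
$$M^{10}h^2\le\operatorname{dist}(p,Z\cap f^\perp)^2=\operatorname{dist}(p,Z)^2+f_Z(p)^2,$$
we have
$$|f_Z(p)|\ge M^5h/2.\tag{5}$$
It follows that
$$\|P_Zg\|\le M^{-3}\qquad\text{for all }g\in\mathcal G\text{ with }|g(p)|\le Mh.\tag{6}$$
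For $g=e$ this is immediate. For $g\in\mathcal G_{k-1}$ with $P_Zg\neq0$, take $f=m^{55}g$ and use $\|P_Zg\|\,|f_Z(p)|=|g(P_Zp)|\le2Mh$.

By the definition of $\rho$, (6) gives
$$\|P_Z(y-x)\|\le M^{-3}\rho(x,y)\qquad\text{if }\|x-p\|+\rho(x,y)\le Mh.\tag{7}$$
In every use of (5)–(7) below, the relevant distances from $p$, values of $\rho$ and values of $|g(p)|$ are at most $m^{30}h$. The side conditions therefore hold.

### B. Anchors

We assign to certain flats $Z$ a unit vector $p_Z\in Z$, called its *anchor*.

*The first anchor.* We have $\langle P_{Z_1}e,p\rangle\ge h-\sigma\|e\|\ge h/2$. Thus $\|P_{Z_1}(p+te)\|^2$ equals $1-\sigma^2$ at $t=0$ and is at least $1-\sigma^2+th$ for $t\ge0$. Choose $t\in[0,\sigma^2/h]$ so that $p_{Z_1}:=P_{Z_1}(p+te)$ is a unit vector.

Here $t\le m^{10}h$ and $t\|e\|\le\sigma$. Since $p_{Z_1}-p=te-Q_{Z_1}(p+te)=tP_{Z_1}e-Q_{Z_1}p$, we obtain
$$\rho(p,p_{Z_1})\le m^{11}h,\qquad\|p_{Z_1}-p\|\le2\sigma.\tag{8}$$

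*The remaining anchors.* We proceed as in Prim's spanning tree algorithm. Among pairs with $Z$ anchored and $Z'$ unanchored, choose one minimizing $\ell=\operatorname{dist}(p_Z,Z')$. Stop if there is no such pair or if $\ell>2m^7h$.

Otherwise, put $w=Q_{Z'}p_Z$ and $v=Q_Zw$. Applying (6) to the basis of $Z'^\perp$ gives $\|P_Zw\|\le\sqrt DM^{-3}\ell$, so $\|v\|^2\ge\ell^2/2$. Moreover,
$$\|P_{Z'}(p_Z-tv)\|^2=1-\ell^2+2t\|v\|^2+t^2\|P_{Z'}v\|^2.$$
Choose $t\in[0,1]$ so that $p_{Z'}:=P_{Z'}(p_Z-tv)$ is a unit vector. We call this a *step of length $\ell$*.

The difference $p_{Z'}-p_Z$ is the sum of a vector of $Z^\perp$ of norm at most $\ell$ and a vector of $Z'^\perp$ of norm at most $2\ell$. Hence $\rho(p_Z,p_{Z'})\le m\ell$. There are at most $m$ steps, so every anchor satisfies
$$\rho(p,p_Z)\le m^{12}h,\qquad h/2\le e(p_Z)\le2h.\tag{9}$$

*Compatibility of anchors.* We claim that any two anchored flats satisfy
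$$\rho(p_Z,p_{Z'})\le m^3\operatorname{dist}(p_Z,Z').\tag{10}$$
Suppose $Z$ is anchored before $Z'$, and put $\ell=\operatorname{dist}(p_Z,Z')$. All steps after the anchoring of $Z$, up to and including that of $Z'$, have length at most $\ell$.

Let $Z^*$ be the last flat, up to and including $Z$, that was anchored by a step longer than $\ell$. If there is none, let $Z^*=Z_1$. By the minimality of that step, every anchor preceding $p_{Z^*}$ is farther than $\ell$ from every flat anchored after $Z^*$. Both $p_Z$ and $p_{Z'}$ are therefore reached from $p_{Z^*}$ by at most $m$ steps of length at most $\ell$.

By (3), both $\rho(p_Z,p_{Z'})$ and $\rho(p_{Z'},p_Z)$ are at most $3m^2\ell$. By (7),
$$\operatorname{dist}(p_{Z'},Z)\ge\|p_{Z'}-p_Z\|-\|P_Z(p_{Z'}-p_Z)\|\ge\ell/2.$$
This proves (10) in both orders.

### C. Shells and sites

Fix an anchored flat $Z$. The *offset* of $g\in\mathcal G$ at $Z$ is $|g(p_Z)|$. We define two properties of a number $r>0$.

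- It is a *shell radius* for $Z$ if it is an integer power of $1+\delta$, it is at most $m^7h$, and some offset lies in $[m^{-10}r,m^{10}r]$.
- It is *busy* for $Z$ if it is at most $m^6h$ and some offset lies in $[m^{-9}r,m^9r]$.

If $r$ is busy, then every power of $1+\delta$ in $[r/4,4r]$ is a shell radius.

For each shell radius $r$, fix $g\in\pm\mathcal G$ with $\nu:=g(p_Z)\in[m^{-10}r,m^{10}r]$. By (6), the quantity
$$\|p_Z-tP_Zg\|^2=1-2t\nu+t^2\|P_Zg\|^2$$
is at most $1-r^2$ when $t=r^2/\nu$. Choose $0\le t\le m^{10}r$ so that $p_{Z,r}:=p_Z-tP_Zg$ has squared norm $1-r^2$.

For each $i$, take a $\delta$-net of the unit sphere of $Q_ZS_i$. The *shell points* are the unit vectors $q=p_{Z,r}+ru$, with $u$ in these nets. From (6) and the identity $q-p_Z=-tg+(tQ_Zg+ru)$, we get
$$\|p_{Z,r}-p_Z\|\le\delta r,\qquad\rho(p_Z,q)\le m^{11}r.\tag{11}$$

We now designate certain points as *sites*. Each site has a *home* flat, and its *radius* is its distance from that flat.

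**Type (a).** A shell point $q$ whose distance from every flat is at least $r/2$ is a site with home $Z$ and radius $r$.

**Type (b).** For any other shell point $q$, let $Z'$ be a nearest flat, at distance $r'<r/2$. Then $\operatorname{dist}(p_Z,Z')\le2r$, so $Z'$ is anchored by the stopping rule. By (10), (11), (3) and (7),
$$\rho(p_Z,p_{Z'})\le2m^3r,\qquad\rho(p_{Z'},q)\le m^{12}r,\qquad\|q-p_{Z'}\|\le r'+\delta r.\tag{12}$$
Hence $r/3\le\operatorname{dist}(p_{Z'},Z)\le2r$. Then (10) gives $\operatorname{dist}(p_Z,Z')\ge r/(3m^3)$. Therefore
$$\text{both }Z\text{ and }Z'\text{ have an offset in }[m^{-4}r,2r].\tag{13}$$
If $r'\le\delta r$, discard $q$. Otherwise, $q$ is a site with home $Z'$ and radius $r'$.

**Type (c).** If $\sigma>h/200$, then $p$ is a site with home $Z_1$ and radius $\sigma$.

Now let $q$ be a site of any type, with home $Z$ and radius $r$. Then $r\le m^7h$, every flat is at distance at least $r/2$ from $q$, and $\rho(p_Z,q)\le m^{19}r$ by (8), (11) and (12). If $q$ has type (b) or (c) and $r\le m^6h$, then $r$ is busy for $Z$, by (13) or (9) respectively.

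Set
$$h_q=m^{-6}r,\qquad e_q=h_q\,Q_Zq/r^2.$$
Then $(q,h_q,e_q)$ is a seed of level $k-1$. Let $X_q$ be the set given by the inductive hypothesis. **We define $X$ to consist of all anchors and all points of the sets $X_q$.**

### D. Size and properties (i), (ii)

There are at most $m$ anchors, each with at most $m+1$ offsets. Each offset gives at most $1+20\ln m/\ln(1+\delta)\le m^8$ shell radii. Each shell has at most $n(3/\delta)^d\le m^{8d+1}$ points. There are thus at most $m^{8d+12}$ anchors and sites, and $|X|\le m^{9d+12}\le M^d$.

Let $a\in X_q$, where $q$ has home $Z$ and radius $r$. The vector $e_q$ is a combination of weight at most one of the basis of $Z^\perp$. Property (i) for $X_q$ therefore gives $\|a-q\|\le m^{-5}r$ and $\rho(q,a)\le r$. Together with (3) and (7), this yields
$$\rho(p_Z,a)\le m^{20}r,\qquad0.9r\le\|a-p_Z\|\le1.1r.\tag{14}$$
By (9) and (14), $\rho(p,a)\le m^{28}h$ for all $a\in X$. This proves (i).

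If $\sigma\le h/200$, then (8) proves (ii). Otherwise $p$ is a site with $h_p\le h$, and (ii) follows from the same property of $X_p$.

We also record a covering property. If $r$ is a shell radius for $Z$ and $u\in Q_ZS_i$ is a unit vector, then some $a'\in X$ satisfies
$$\|a'-p_Z-ru\|\le m^{-6}r/50,\qquad\rho(p_Z,a')\le m^{12}r.\tag{15}$$
Indeed, some point $q$ of this shell is within $2\delta r$ of $p_Z+ru$. If $q$ was discarded, use the anchor $p_{Z'}$ in (12). Otherwise, $q$ is a site of radius at most $r$, and we use property (ii) of $X_q$.

### E. Comparing atoms at a given scale

It remains to prove (iii). Fix $b\in S_i\setminus\{0\}$ and a maximizer $a\in X$ such that $(a,b)$ is localized, with $\lambda$ and $c$ as in (L2).

**Claim 1.** *For every anchored $Z$ and every $0<r\le m^6h$, there is $\mu>0$ such that*
$$|g(\mu P_Zb-p_Z)|\le m^{-35}r\quad\text{for all }g\in\mathcal G\text{ with offset at most }m^{20}r.\tag{16}$$

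*Proof.* Suppose first that $m^{20}r\ge h/2$. Take $\mu=\lambda$ and write
$$g(\lambda P_Zb-p_Z)=\langle P_Zg,c-p_Z\rangle+\langle g-Q_Zg,\lambda b-c\rangle.$$
Since $\|c-p_Z\|\le Mh$, (6) bounds the absolute value of the first term by $h/M^2$. Condition (L2) applies to $g$ and to the basis of $Z^\perp$, and bounds that of the second by $(1+\sqrt D)h/M^2$. The total is at most $h/M\le m^{-35}r$.

Suppose next that $m^{20}r<h/2$. By (9), the vectors in (16) all belong to $\mathcal G_{k-1}$.

For every test vector $f$ of level $k$, the numbers $f(P_Zb)$ and $f(p_Z)$ have the same sign. If $P_Zf=0$, both vanish. Otherwise, (5) shows that $f_Z(p_Z)$ and $f_Z(a)$ have the same sign and that $|f_Z(a)|\ge2h$. Condition (L1) then gives the same sign to $f_Z(b)$.

If all offsets in question vanish, then so do the corresponding numbers $g(P_Zb)$, and any $\mu$ works. Otherwise, let $g_0$ have the largest of these offsets, and put $\mu=g_0(p_Z)/g_0(P_Zb)>0$. The ratios
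$$g(p_Z)/g_0(p_Z)\in[-1,1]\qquad\text{and}\qquad g(P_Zb)/g_0(P_Zb)$$
compare in the same way with each number $j/m^{55}$, $|j|\le m^{55}$. They therefore differ by at most $m^{-55}$. Multiplying by $|g_0(p_Z)|\le m^{20}r$ proves (16). ∎

With $Z,r,\mu$ as in Claim 1, put
$$x=\mu Q_Zb,\qquad y=p_Z+x.$$
Then $\mu b-y=\mu P_Zb-p_Z$. Suppose that $\rho(p_Z,a)\le m^{20}r$.

For any $a'\in X$ with $\rho(p_Z,a')\le m^{20}r$, (16) gives $|\langle a-a',\mu b-y\rangle|\le2m^{-15}r^2$. Both atoms are unit vectors and $\langle a-a',b\rangle\ge0$. Hence $\|y-a\|^2\le\|y-a'\|^2+4m^{-15}r^2$, and
$$\|y-a\|\le\|y-a'\|+\delta r.\tag{17}$$

If, in addition, $r$ is busy and $x\ne0$, apply (15) in the direction $x/\|x\|$. For every power $r_1$ of $1+\delta$ in $[r/4,4r]$, we obtain
$$\|y-a\|\le\big|\|x\|-r_1\big|+m^{-6}r/10.\tag{18}$$
In particular,
$$r\text{ busy and }\|a-p_Z\|\le2r\quad\Longrightarrow\quad\|x\|\le3r.\tag{19}$$
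Indeed, if $\|x\|>3r$, then choosing $r_1\in[2.5r,3r]$ in (18) contradicts $\|y-a\|\ge\|x\|-2r$.

### F. Property (iii)

If $a$ is an anchor $p_Z$, set $r=0$. Otherwise, choose a site $q$ with $a\in X_q$, and let $Z$ and $r$ be its home and radius. In both cases (14) holds. All offsets below are taken at $Z$.

**Claim 2.** *If $g\in\mathcal G_{k-1}$ has offset $\nu>4r$, then $g(a)g(b)>0$.*

*Proof.* By (14), $g(a)$ has the sign of $g(p_Z)$ and $|g(a)|\ge\nu/2$. If $\nu\ge4h$, then (L1) applies.

Otherwise, $\tilde r=\nu/4$ is busy and exceeds $r$. Using (16) and (19) at scale $\tilde r$ gives
$$|g(\mu b-p_Z)|\le m^{-35}\tilde r+3\tilde r<\nu.$$
Thus $g(b)$ also has the sign of $g(p_Z)$. ∎

Suppose $a$ is an anchor. Every $g$ in the basis of $S_i^\perp$ has $g(b)=0$, so Claim 2 forces $g(a)=0$. Hence $a\in S_i$.

Suppose now that $a\in X_q$. The vector $a$ maximizes $\langle\cdot,b\rangle$ over $X_q$. By induction, it suffices to show that $(a,b)$ is localized for the seed $(q,h_q,e_q)$.

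If $r>m^6h$, then $h<h_q\le mh$, and both conditions are inherited with the same $\lambda$ and $c$. For the vector $e_q$, use its expansion of weight at most one in the basis of $Z^\perp$. The vectors of this basis satisfy $|g(a)|\le1.1r\le Mh$, so (L2) applies to them.

Assume therefore that $r\le m^6h$. We will find $\lambda'>0$ and $c'$ such that $\Delta:=\lambda'b-c'$ lies in $Z$ and
$$\|c'-a\|\le h_q,\qquad|g(\Delta)|\le h_q/m^2\quad\text{for all }g\in\mathcal G_{k-1}\text{ with offset at most }4r.\tag{20}$$
This gives (L2), because $e_q(\Delta)=0$ and $|g(a)|\le mh_q$ implies an offset of at most $4r$. It gives (L1) for offsets at most $4r$, because then $|g(\lambda'b-a)|<2h_q$. Claim 2 gives (L1) for the larger offsets.

Take $\mu,x,y$ at scale $r$. Using (14), and (17) with $a'=p_Z$, we get $0.9r-\|x\|\le\|x\|+\delta r$. Thus $\|x\|\ge r/3$.

*Case 1: $r$ is busy.* By (19), $\|x\|\le3r$. Choose a power $r_1$ of $1+\delta$ within $3\delta r$ of $\|x\|$. Then (18) gives $\|y-a\|\le h_q$. By (16), the choice $\lambda'=\mu$, $c'=y$ satisfies (20).

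*Case 2: $r$ is not busy.* Then $q$ has type (a). By (13), so does every point of the shell of radius $r$ around $Z$. Put
$$\lambda'=\mu r/\|x\|\le3\mu,\qquad c'=p_Z+rx/\|x\|,$$
so that $\Delta=\lambda'P_Zb-p_Z\in Z$.

Since $r$ is not busy, any offset at most $4r$ is less than $m^{-9}r$. For the corresponding vectors $g$, (16) gives
$$|g(\Delta)|\le3(m^{-9}+m^{-35})r+m^{-9}r\le h_q/m^2.$$
This is the second part of (20).

By (15) and its proof, there are a point $q'$ of the same shell and an atom $a'\in X_{q'}$ with $\|a'-c'\|\le h_q/50$. We have $h_{q'}=h_q$. The vectors $q-q'$, $e_q$ and $e_{q'}$ lie in $Z^\perp$, so they are orthogonal to $\Delta$.

By property (i) of $X_q$ and $X_{q'}$, each of $a-q$ and $a'-q'$ is a combination of weight at most $mh_q$. Apart from $e_q$ and $e_{q'}$, these combinations use only vectors of $\mathcal G_{k-1}$ with offset at most $4r$. Therefore
$$|\langle a-a',\Delta\rangle|\le2h_q^2/m.$$
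Since $\langle a-a',b\rangle\ge0$, we conclude that
$$\|c'-a\|^2\le\|c'-a'\|^2+4h_q^2/m\le h_q^2.$$
This proves (20) and completes the induction. ∎
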